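# Categorization under a Fisher information budget: from optimal codes and decisions to a root-exponential speed–accuracy law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stimuli near a category boundary are the best discriminated and the most slowly identified. Efficient coding explains the first fact for a given viewing time, and optimal stopping explains the second for a given code. Here the code and the decision rule are optimized together. We allow any finite population of Poisson cells whose tuning is fixed during a trial, and any stopping rule. The resources are the mean Fisher information rate $\bar F$ and the mean reaction time $\bar T$. For overlapping categories with a regular boundary, in any number and any dimension, we prove that the least error in excess of the Bayes error is $\exp(-\sqrt{\bar F\bar T}/\mathcal P)$ up to constant factors, where $\mathcal P$ is the boundary area weighted by the stimulus density. For every observer attaining this exponent, reaction time becomes proportional to Fisher information, in an averaged sense. For one-dimensional stimuli we obtain the exact asymptotic error, in terms of one universal constant that we bound but do not evaluate. We also obtain the limiting reaction time and discrimination curves of all asymptotically optimal observers. In one dimension, the error decays no faster than a power if either reaction time or discriminability is uniform. With two categories and stimulus-independent Gaussian noise, its logarithm grows in magnitude like $(\bar F\bar T)^{1/3}$, with a sharp constant.

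## 1 Introduction

When a stimulus is moved from one category to another, say from /ba/ to /pa/, two quantities peak at the boundary: the ability to tell neighboring stimuli apart, and the time taken to name the category. Pisoni and Tash (1974) drew attention to this coincidence. It is puzzling, since the observer waits longest where sensory information arrives fastest.

Bonnasse-Gahot and Nadal (2008) explained the first peak: a code optimized for categories concentrates its Fisher information near the boundary. They then passed the output of a population code to a diffusion process with constant bounds, and expressed the mean reaction time in terms of the Fisher information (Bonnasse-Gahot and Nadal, 2012). Their aim was to understand how adaptation shapes sensory noise and reaction times together. In their analysis, however, the code is optimized for a fixed observation window and the decision rule is prescribed. Their later extension to deep networks has no stopping rule (Bonnasse-Gahot and Nadal, 2025).

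Much of the literature is divided in the same way. Efficient coding theories allocate Fisher information for a fixed observation time (e.g. Ganguli and Simoncelli, 2014). Hébert and Woodford (2021) and Zhang (2026) use the mean Fisher information as a cost, as we do, for decisions that have no duration. Sequential analysis optimizes the stopping rule for a given code (Chernoff, 1961; Lai, 1988; Drugowitsch et al., 2012; Ekström and Vaicenavicius, 2015; Fudenberg et al., 2018). Closest to our question are models in which the observer also controls the signal as the trial unfolds (Woodford, 2014; Hébert and Woodford, 2023; Campbell et al., 2025). Tuning curves pose a different problem, because they are set before the stimulus arrives and must serve easy and hard trials alike. To our knowledge, the best performance of such a code together with its decision rule has not been determined.

We determine it in the regime of high accuracy. Let $S$ be the product of the mean Fisher information rate and the mean reaction time. The model is described in Section 2, and Section 3 establishes three points.

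- **First point: the optimal trade-off.** For Poisson codes and regular boundaries, the least excess error is of order $e^{-\sqrt S/\mathcal P}$, where $\mathcal P$ is a weighted perimeter. One cell per category suffices. Attaining the exponent forces reaction time and Fisher information to become proportional, so the observation of Pisoni and Tash is a necessary condition for optimality in this model.
- **Second point: the optimal behavior.** In one dimension, the reaction time and discrimination curves of all asymptotically optimal Poisson observers converge. Both limits are given by one differential equation, and they are linked by a relation with no free parameter.
- **Third point: what the gain depends on.** In one dimension, neither peak alone does better than $S^{-2}$. For two categories, the classical diffusion model does no better than $S^{-4}$. The best observer with stimulus-independent Gaussian noise follows a cube-root exponential law.

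Several ideas in the proofs come from other subjects. The lower bound uses the classical substitution behind Hardy's inequality (see Brezis and Marcus, 1997). The splitting of a logarithmically divergent cost into a universal core and a renormalized outer part follows Bethuel et al. (1994). Spreading resources over geometrically spaced scales also underlies the root-exponential rate in Newman's (1964) rational approximation of $|x|$. Section 4 discusses the predictions and the limits of the model.

## 2 Model

### 2.1 Overlapping categories: probabilistic framework

A stimulus $x$ has a continuous density $p>0$ on an open convex set $X\subset\mathbb R^K$. It belongs to category $\mu\in\{1,\dots,M\}$ with probability $P(\mu|x)$, assumed Lipschitz in $x$. Answering $\mu$ raises the probability of error above its minimum by
$$\Delta(\mu,x)=\max_\nu P(\nu|x)-P(\mu|x).$$
Let $\Omega_\mu$ be the open region where $\mu$ is the only most probable category. In $\Omega_\mu$, every other answer is called *wrong*. The boundary is $\Gamma=X\setminus\bigcup_\mu\Omega_\mu$, and $\rho(x)$ is the distance from $x$ to $\Gamma$. The *perimeter* is
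$$\mathcal P=\int_\Gamma p\,d\sigma, \tag{1}$$
where $d\sigma$ is surface measure (counting measure if $K=1$).

We call the task *regular* if $0<\mathcal P<\infty$, if $\Gamma$ is a $C^2$ hypersurface outside a set of zero area, and if the following conditions hold.

1. For some constant $C$ and all $s>0$, $\Pr(\rho\le s)\le 2\mathcal Ps+Cs^2$.
2. There is a measurable $r:\Gamma\to(0,1]$ with $\int_\Gamma p\ln(1/r)\,d\sigma<\infty$ such that, for almost all $\sigma$, the normal segments $\{\sigma+s\,n_\sigma:|s|<r(\sigma)\}$ are disjoint and lie in $X$. On each segment, $\rho=|s|$, the two halves lie in different regions, and wrong answers have $\Delta\ge r^2|s|$. The stimulus density in the coordinates $(\sigma,s)$ is at least $p(\sigma)(1-|s|/r)$.

Letting $r$ shrink allows for junctions and unbounded boundaries. For example, two or more Gaussian categories with distinct means and a common covariance form a regular task. The regions are polyhedra, and $r$ can be a small multiple of the minimum of $1/(1+|\sigma|)$ and the distance to the junctions.

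A *continuum* is a task with $K=1$ in which $p$ and the posteriors are $C^1$ and $\Gamma=\{x_1,\dots,x_n\}$, $n\ge1$. We require that at each $x_j$ exactly two posteriors are maximal, with slopes differing by $m_j>0$. A continuum is regular, and $\mathcal P=\sum_jp_j$ with $p_j=p(x_j)$. For two categories, $m_j^2$ is the categorical Fisher information $F_{\rm cat}(x_j)$ of Bonnasse-Gahot and Nadal.

### 2.2 Neural modeling

#### 2.2.1 Coding stage

A *Poisson code* consists of finitely many independent Poisson spike trains with rates $f_i(x)\ge0$, each $\sqrt{f_i}$ being locally Lipschitz. Its Fisher information per unit time is
$$F(x)=4\sum_i\big|\nabla\sqrt{f_i(x)}\big|^2. \tag{2}$$
For $K>1$ this is the trace of the Fisher matrix. For $K=1$ it gives the discriminability of close stimuli observed for a time $t$, through $d'=|\delta x|\sqrt{tF}$ (Seung and Sompolinsky, 1993).

For comparison, a *Gaussian code* is a process $Y_t=\theta(x)t+B_t$ in $\mathbb R^N$, with $B$ a standard Brownian motion and $\theta$ locally Lipschitz. Here $F=\sum_i|\nabla\theta_i|^2$. After whitening, this covers any nondegenerate noise covariance that does not depend on the stimulus.

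Let $\mathcal A_t(x,y)=\int\sqrt{dP_x\,dP_y}$ be the affinity between the laws of the activity up to time $t$ under stimuli $x$ and $y$. In the two models it equals, respectively,
$$\exp\Big[-\frac t2\sum_i\big(\sqrt{f_i(x)}-\sqrt{f_i(y)}\big)^2\Big]\qquad\text{and}\qquad\exp\Big[-\frac t8|\theta(x)-\theta(y)|^2\Big].$$
A chord is no longer than its arc. Hence any code restricted to a line satisfies
$$\mathcal A_t(x,y)\ge\exp\Big[-\frac t8\Big(\int_x^y\sqrt F\Big)^2\Big]. \tag{3}$$

#### 2.2.2 Decision stage

A decision rule is a stopping time $\tau$ of the activity, together with an answer $\hat\mu$ determined at that time. It may use additional randomness independent of the stimulus. We leave out motor and transmission delays, and set
$$T(x)=E_x\tau,\qquad \bar T=\int pT,\qquad \bar F=\int pF,\qquad \mathcal E=\int p(x)\,E_x\Delta(\hat\mu,x)\,dx. \tag{4}$$
Thus $\mathcal E$ is the probability of misclassification minus the Bayes error. An *observer* is a code together with a rule, with $\bar F$ and $\bar T$ finite.

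#### 2.2.3 Resources

The cost $\bar F$ is additive over cells, and $\bar T$ is additive over trials. Changing the unit of time multiplies one and divides the other by the same factor, so only their product matters. This product plays the role of population size times observation time in fixed-window theories. We study
$$\mathcal E^*(S)=\inf\{\mathcal E:\ \text{Poisson observers with }\bar F\bar T\le S\}. \tag{5}$$
An observer is *balanced* if the unit of time is chosen so that $\bar F=\bar T$.

Below, $\|\cdot\|$ is the norm of $L^2(p\,dx)$. The letters $c,C$ denote positive constants that depend only on the task and may change from line to line.

## 3 Results

Section 3.1 finds the optimal trade-off for every regular task. Section 3.2 describes the optimal behavior along a continuum, and Section 3.3 treats restricted classes of observers. The longer proofs for these last two sections are in the appendices.

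### 3.1 Optimal trade-off between speed and accuracy

#### 3.1.1 A root-exponential law

For $\varepsilon>0$, let $\omega_\varepsilon=\rho^{-1/2}\,\mathbf 1_{\rho\ge\varepsilon}$.

**Theorem 1.** *For a regular task and all $S>0$,*
$$c\,e^{-\sqrt S/\mathcal P}\le\mathcal E^*(S)\le C\,e^{-\sqrt S/\mathcal P}. \tag{6}$$
*The upper bound is attained with at most $M$ cells. Moreover, every balanced observer, Poisson or Gaussian, has $\mathcal E>0$ and satisfies, with $\varepsilon=\sqrt{\mathcal E}$,*
$$\sqrt{\bar F\bar T}\ \ge\ \mathcal P\ln\frac1{\mathcal E}-C+c\Big(\|\sqrt F-\omega_\varepsilon\|^2+\|\sqrt T-\omega_\varepsilon\|^2\Big). \tag{7}$$

Consider any observers that attain the optimal exponent, meaning that $\mathcal P\ln(1/\mathcal E)\sim\sqrt{\bar F\bar T}\to\infty$. The squared norms in (7) are then $o(\bar F)$. By the Cauchy–Schwarz inequality,
$$\int p(x)\left|\frac{T(x)}{\bar T}-\frac{F(x)}{\bar F}\right|dx\ \longrightarrow\ 0. \tag{8}$$
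In this sense, reaction time must become proportional to Fisher information. Both must also become inversely proportional to the distance from the boundary.

The rest of Section 3.1 proves Theorem 1.

#### 3.1.2 A code that attains the law

Fix $0<\varepsilon\le1$ and define the smoothed ramp
$$\psi(s)=\begin{cases}0,&s\le-\varepsilon,\\ (s+\varepsilon)^2/(4\varepsilon),&|s|\le\varepsilon,\\ s,&s\ge\varepsilon.\end{cases} \tag{9}$$
Give each nonempty region one cell, with rate
$$f_\mu(x)=\psi\big(\operatorname{dist}(x,X\setminus\Omega_\mu)-\operatorname{dist}(x,\Omega_\mu)\big).$$
The observer stops at the first spike and names the category of the cell that fired.

Where $\rho>\varepsilon$, only the correct cell fires, so there is no wrong answer, and $F\le1/\rho=T$. Where $0<\rho\le\varepsilon$, we have $F\le M/\varepsilon$ and $T\le4/\varepsilon$. A cell fires only within distance $\varepsilon$ of its region, so its answer has $\Delta\le C\varepsilon$. Condition 1 gives
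$$\int\frac{p}{\max(\rho,\varepsilon)}=\int_\varepsilon^\infty\frac{\Pr(\rho\le s)}{s^2}\,ds\le2\mathcal P\ln\frac1\varepsilon+C. \tag{10}$$
It follows that $\bar F,\bar T\le2\mathcal P\ln(1/\varepsilon)+C$ and $\mathcal E\le C\varepsilon^2$. Choosing $\varepsilon$ so that the first bound equals $\sqrt S$ proves the upper bound in (6) for large $S$. For bounded $S$, an immediate guess suffices.

Each halving of the distance to the boundary thus receives about the same amount of Fisher information and of time. Resolving $k$ halvings costs $S\propto k^2$ and leaves an error of order $4^{-k}$.

#### 3.1.3 Lower bound across a single boundary

The *sign task* asks for the sign of $z\in(-R,R)$. Write $e(z)$ for the probability of a wrong answer, and set
$$u(z)=\frac12\Big|\int_0^z\sqrt F\Big|,\qquad g(t)=P_0(\tau\le t)^{1/2}.$$
An observer restricted to a normal segment is an observer for this task. Answers other than the two adjacent categories are counted as $+$, which can only lower $e$.

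*Slowness spreads from the boundary.* An accurate observer rarely answers early at the boundary. It must then also wait at every stimulus that it cannot yet distinguish from the boundary.

**Lemma 1.** *For $t,H>0$, $0<s<R$, and every $z$ at which the code is defined,*
$$P_z(\tau>t)\ge e^{-tu(z)^2}-2g(t), \tag{11}$$
$$T(z)\ge\frac1{u(z)^2+1/H}-2Hg(H), \tag{12}$$
$$g(t)\le\frac3s\Big(\int_{s/2<|y|<s}|y|\,e(y)\,dy\Big)^{1/2}+\sqrt t\,\big(u(s)+u(-s)\big). \tag{13}$$

*Proof.* Split the affinity over $\{\tau\le t\}$ and its complement. Cauchy–Schwarz gives $\mathcal A_t(0,z)\le g(t)+P_z(\tau>t)^{1/2}$. Thus $P_z(\tau>t)\ge\mathcal A_t(0,z)^2-2g(t)$, and (3) gives (11). Integrating over $t\le H$, and using $1-e^{-a}\ge a/(1+a)$, gives (12).

For an event $A$ determined by time $t$, the triangle inequality for square roots of densities yields
$$\sqrt{P_0(A)}\le\sqrt{P_y(A)}+\sqrt{2-2\mathcal A_t(0,y)}\le\sqrt{P_y(A)}+\sqrt t\,u(y).$$
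Apply this to $\{\tau\le t,\hat\mu=-\}$ at $y>0$, and to $\{\tau\le t,\hat\mu=+\}$ at $-y$. We obtain
$$g(t)\le\sqrt{2(e(y)+e(-y))}+\sqrt t\,\big(u(y)+u(-y)\big).$$
For some $y\in(s/2,s)$, the sum $e(y)+e(-y)$ is at most $8/(3s^2)$ times the integral in (13). Since $u(\pm y)\le u(\pm s)$, this proves (13). ∎

*The cost of a boundary.* Define
$$\mathcal L_R=\int_{-R}^R\big(F+T+|z|e\big)\,dz.$$

**Lemma 2.** *Let $\omega=|z|^{-1/2}\mathbf 1_{|z|\ge1}$. With universal constants, every observer for the sign task satisfies, for all $R>0$,*
$$\mathcal L_R\ge4\ln R-C+c\int_{-R}^R\Big[(\sqrt F-\omega)^2+(\sqrt T-\omega)^2+|z|e\Big]dz. \tag{14}$$

*Proof.* The case $R\le1$ is immediate with $c\le1$. Assume $R>1$ and $\mathcal L_R<\infty$, and write $\int_*$ for integration over $1<|z|<R$. Put $v=u/\sqrt{|z|}$. For $z>0$,
$$\sqrt F=2\sqrt z\,v'+\frac v{\sqrt z},\qquad F=4zv'^2+2(v^2)'+\frac{v^2}z, \tag{15}$$
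and the negative side is symmetric. Define
$$D=\frac12\int_{-1}^1F+\int_*4|z|v'^2,\qquad E=\int_{-R}^R|z|e.$$
Cauchy–Schwarz gives $2v(1)^2\le\frac12\int_0^1F$. Integrating (15), and applying Cauchy–Schwarz to $\int v'$, we get
$$\int_{-R}^RF\ge D+\int_*\frac{v^2}{|z|},\qquad v(\pm s)^2\le(1+\ln s)D\quad(1\le s<R).$$

For $|z|>1$, use (13) with $s=|z|^{1/3}$ and $t=H=|z|^{-5/6}$. This gives
$$2Hg(H)\le h(z):=6\sqrt E\,|z|^{-7/6}+4\sqrt{(1+\ln|z|)D}\;|z|^{-13/12}.$$
Both terms are integrable at infinity, so $2\int_*h\le\frac12(D+E)+C$.

Set $w=(v^2+|z|^{-1/6})^{1/2}$ and $q=T-1/(|z|w^2)$. By (12), $q\ge-h$, hence $q\ge|q|-2h$. Also
$$\frac{v^2}{|z|}+T=\frac2{|z|}+\frac{(w-1/w)^2}{|z|}-|z|^{-7/6}+q.$$
Combining these facts,
$$\mathcal L_R\ge4\ln R-C+\frac{D+E}2+\int_{-1}^1T+\int_*\Big[\frac{(w-1/w)^2}{|z|}+|q|\Big].$$
Finally, $1$ lies between $w$ and $1/w$. So, for $|z|>1$,
$$|\sqrt F-\omega|\le2|z|^{1/2}|v'|+\omega\big(|w-1/w|+|z|^{-1/12}\big),\qquad|\sqrt T-\omega|\le|q|^{1/2}+\omega|w-1/w|.$$
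Squaring and integrating gives (14). ∎

#### 3.1.4 Lower bound on the whole stimulus space

Given an observer on a line with coordinate $s$, *zooming by $\lambda$* means taking $z=s/\lambda$ as the stimulus and $\lambda t$ as time. This preserves the type of code, the response probabilities, and the measures $F\,ds$ and $T\,ds$. The error term transforms as $|z|e\,dz=\lambda^{-2}|s|e\,ds$.

Let $\mathcal C_\varepsilon=\bar F+\bar T+\varepsilon^{-2}\mathcal E$. We claim that, for every observer and $0<\varepsilon\le1$,
$$\mathcal C_\varepsilon\ge4\mathcal P\ln\frac1\varepsilon-C+c\Big(\|\sqrt F-\omega_\varepsilon\|^2+\|\sqrt T-\omega_\varepsilon\|^2+\varepsilon^{-2}\mathcal E\Big). \tag{16}$$
Write $\mathcal C_\varepsilon$ as $\int p\Phi$, and the parenthesis as $\int p\Psi$, with the evident integrands.

Take a normal segment and $0<a<r$. Zoom by $\lambda=\varepsilon/r$ and apply Lemma 2 with $R=ar/\varepsilon$. The lemma involves the Fisher rate $F_n$ along the segment, the error term $\lambda^{-2}|s|e$, and the profile $\omega_\lambda$. For almost every segment, these satisfy almost everywhere
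$$F-F_n\ge(\sqrt F-\sqrt{F_n})^2,\qquad \varepsilon^{-2}E_x\Delta\ge\lambda^{-2}|s|e,$$
and $\int(\omega_\varepsilon-\omega_\lambda)^2ds\le2\ln(1/r)$. Therefore
$$\int_{-a}^a\Phi\,ds\ge4\ln\frac a\varepsilon-C\Big(1+\ln\frac1r\Big)+c\int_{-a}^a\Psi\,ds.$$
Averaging over $a\in(0,r)$ produces the weight $1-|s|/r$. Let $\tilde p\,dx$ be the measure $p(\sigma)(1-|s|/r)\,d\sigma\,ds$, so that $\tilde p\le p$. Integrating over $\Gamma$ and using condition 2 gives
$$\int\tilde p\,\Phi\ge4\mathcal P\ln\frac1\varepsilon-C+c\int\tilde p\,\Psi.$$
The same averaging gives $\int\tilde p\,\omega_\varepsilon^2\ge2\mathcal P\ln(1/\varepsilon)-C$. By (10), $\int(p-\tilde p)\omega_\varepsilon^2\le C$. Since $\Psi\le\Phi+2\omega_\varepsilon^2$, adding the contribution of $p-\tilde p$ proves (16).

Letting $\varepsilon\to0$ in (16) shows that $\mathcal E>0$. Taking $\varepsilon=\sqrt{\mathcal E}$ gives (7). The infimum of $\bar F+\bar T$ over units of time is $2\sqrt{\bar F\bar T}$, so the same choice gives the lower bound in (6). This completes the proof of Theorem 1. ∎

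### 3.2 Reaction times and discrimination along a continuum

#### 3.2.1 The limiting curves

Equation (8) concerns the stimuli that use most of the resources, and these approach the boundary as $S$ grows. To describe behavior at a fixed distance from the boundary, we need the optimal cost up to a vanishing error.

Let $\mathcal V$ be the set of functions on $X$ that equal $\sqrt\rho$ near $\Gamma$, and are positive and locally Lipschitz off $\Gamma$. Define
$$J(V)=\lim_{\delta\to0}\Big[\int_{\rho>\delta}p\,\big(4V'^2+V^{-2}\big)\,dx+4\mathcal P\ln\delta\Big],\qquad W=\inf_{V\in\mathcal V}J(V). \tag{17}$$
The limit exists in $(-\infty,\infty]$, since the integrand equals $2p/\rho$ near $\Gamma$.

**Theorem 2.** *There is a universal constant $\kappa$, with $0<\kappa<2.52$, such that the following holds for every continuum.*

*(i) The number $W$ is finite and, as $S\to\infty$,*
$$\mathcal E^*(S)\sim\kappa\,\mathcal P\,\Big(\prod_jm_j^{\,p_j/\mathcal P}\Big)\,e^{W/(2\mathcal P)}\;e^{-\sqrt S/\mathcal P}. \tag{18}$$

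*(ii) There is exactly one continuous function $U$, positive and $C^2$ off $\Gamma$, such that*
$$4(pU')'=-\frac p{U^3}\ \text{ off }\Gamma,\qquad U=0\ \text{ on }\Gamma,\qquad pU'\to0\ \text{ at both ends of }X. \tag{19}$$

*(iii) Consider any balanced Poisson observers with $\bar F\bar T\le S$ and $\mathcal E/\mathcal E^*(S)\to1$ as $S\to\infty$. For every $\rho_0>0$,*
$$T\to T_*=U^{-2},\qquad F\to F_*=4U'^2\qquad\text{in }L^1(\{\rho>\rho_0\},\,p\,dx). \tag{20}$$

The proof is in Appendix A. Equation (19) belongs to the family of singular problems studied by Lazer and McKenna (1991), at the exponent where the Dirichlet energy of the solution becomes infinite.

Eliminating $U$ gives two relations between measurable quantities:
$$F_*=\frac{(T_*')^2}{T_*^3},\qquad\qquad(T_*-F_*)'=2\,\frac{p'}p\,F_*. \tag{21}$$
The first holds in any unit of time and involves neither the stimulus density nor the posteriors. The second is written in balanced units.

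#### 3.2.2 Illustration with a uniform stimulus density

Suppose $p$ is constant between two consecutive boundaries $a<b$. The solution of (19) there is $U^2=(x-a)(b-x)/(b-a)$, so that
$$T_*(x)=\frac1{x-a}+\frac1{b-x},\qquad F_*(x)=T_*(x)-\frac4{b-a}.$$
Reaction time is then an affine function of squared discriminability throughout the category.

For a uniform density on $(-\frac12,\frac12)$ with two categories meeting at $0$, one finds $U^2=\rho(1-\rho)$ and $W=-4$. Hence
$$\mathcal E^*(S)\sim\kappa\,e^{-2}\sqrt{F_{\rm cat}(0)}\;e^{-\sqrt S}.$$

### 3.3 Restricted observers

#### 3.3.1 Both peaks are needed

By the *classical diffusion model* we mean a Gaussian code with $N=1$, stopped at two constant symmetric bounds, one for each of two categories. Its drift may be any locally Lipschitz function of the stimulus.

**Proposition 1.** *Consider a continuum and a Poisson or Gaussian observer with $\mathcal E$ sufficiently small. If $T$ is constant, or if $F$ is constant, then $\mathcal E\ge c(\bar F\bar T)^{-2}$. For the classical diffusion model, $\mathcal E\ge c(\bar F\bar T)^{-4}$.*

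*Proof.* Place a boundary at $0$. Take $s=A\sqrt{\mathcal E}$, with the constant $A$ so large that the first term in (13) is at most $1/16$. Let $I=\int_{-s}^sF$, so that $u(\pm s)^2\le sI/4$. For a small universal $c_0$, (11) and (13) give $P_z(\tau>t)\ge1/2$ whenever $|z|\le s$ and $tsI\le c_0$. Hence $I>0$ and
$$\int_{-s}^sF\ \int_{-s}^sT\ge c_0.$$
It follows that $\bar F\sup T\ge c/s$ and $\bar T\sup F\ge c/s$. This proves the first claim.

In the classical diffusion model, rescale time so that the bounds are $\pm1$. Then $T=\tanh(\theta)/\theta$ lies between $1/(1+|\theta|)$ and $1$. In particular $\bar F\ge c/s\ge1$. The drift vanishes somewhere in $(-s,s)$, since otherwise $e\ge1/2$ on one side, contrary to the choice of $A$. So $|\theta|\le C\sqrt{\bar F}$ on a fixed neighborhood of $0$, and $\bar T\ge c/\sqrt{\bar F}$. Therefore $\bar F\bar T\ge c\sqrt{\bar F}\ge c\,\mathcal E^{-1/4}$. ∎

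#### 3.3.2 Stimulus-independent noise

Let $\mathcal E_G^*(S)$ be defined as in (5), with Gaussian codes of any size and arbitrary decision rules.

**Theorem 3.** *For a continuum with two categories,*
$$\ln\frac1{\mathcal E^*_G(S)}\sim\Big(\frac{9S}{2\mathcal P^2}\Big)^{1/3}\qquad(S\to\infty). \tag{22}$$
*A single diffusion variable with time-dependent bounds attains this exponent. Every family of Gaussian observers attaining it satisfies (8).*

The proof is in Appendix B. The type of noise changes the rate, but the proportionality between reaction time and Fisher information holds for both types.

## 4 Discussion

### 4.1 The link between identification and discrimination

For two Gaussian categories of equal variance, the diffusion model of Bonnasse-Gahot and Nadal (2012) gives $T=\beta\tanh(\beta F\rho)/\rho$, where $\beta$ is set by the decision bound. The profile $F$ is an input to that formula. The ratio $T/F$ is constant exactly when $F\propto1/\rho$, and Theorem 1 shows that joint optimization selects this profile near the boundary. It also gives a normative basis for the hypothesis that reaction time decreases with distance from the boundary (Ashby and Maddox, 1994).

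The reason for the proportionality is that sensitivity and time are complements. The information gathered about a stimulus is their product, so each is worth most where the other is large. Proposition 1 and Theorem 1 measure the benefit: concentrating only one of them gives at best a power law, while concentrating both gives a root-exponential law.

Theorem 2 adds a prediction inside the categories. Between two boundaries $pU'$ is strictly decreasing, so $U$ has a single maximum. In the limit, the stimulus at this maximum is identified fastest and has zero discriminability, which recalls the perceptual magnet effect (Kuhl, 1991). The relations (21) could be tested in subjects for whom both curves are measured. We have not made that comparison.

### 4.2 Neural interpretation

The code of Section 3.1.2 uses threshold-linear cells and a race to the first spike. For two categories with a boundary at $0$, consider the difference between the two spike counts. Outside the smoothing layer it has drift $x$ and variance $|x|=1/F$ per unit time. This is the stimulus-dependent variance that Bonnasse-Gahot and Nadal emphasized. Comparing (6) with (22) shows its value: with constant Gaussian noise, no number of channels and no decision rule reaches the same exponent.

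The construction is an idealization. Its cells fall silent away from their category, and its Fisher rate reaches order $1/\varepsilon$ at the boundary. Noise upstream of the coding layer would cap that rate, and the proof of Proposition 1 shows that a fixed cap eventually restores a power-law lower bound.

### 4.3 Concluding remarks

Under a budget on mean Fisher information, the leading difficulty of a regular categorization task is a single number, its weighted perimeter. Along a continuum, the slopes of the posteriors affect only the prefactor.

These conclusions depend on the budget, which refers to a given metric on stimuli and is linear in $F$. Suppose that along a continuum it were $\int pF^\alpha$ with $0<\alpha<1$. Rates behaving like $\rho^b$ near the boundary, with $\max(0,2-1/\alpha)<b<1$, would then give arbitrarily small error at bounded cost after smoothing.

We have not evaluated $\kappa$, and Theorem 2 is proved only in one dimension. Tuning that changes within a trial is not covered, nor is the question of which learning rules reach the optimum.

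## Appendix A. Exact asymptotics: proof of Theorem 2

All observers in this appendix are Poisson. Let $\mathcal C^*_\varepsilon=\inf\mathcal C_\varepsilon$ and $\varepsilon_j=\varepsilon/\sqrt{m_j}$. We compute $\mathcal C^*_\varepsilon$ up to $o(1)$, and then return to the constrained problem.

### A.1 The core of a boundary

Consider observers for the sign task on intervals $(-R_k,R_k)$, with scales $\delta_k\to\infty$ such that $R_k/\delta_k\to\infty$. Call the sequence *ramp-like* if, after zooming by $\delta_k$, the following hold on compact subsets of $\mathbb R\setminus\{0\}$:
$$\sqrt F,\sqrt T\to|z|^{-1/2}\text{ in }L^2,\qquad\delta_k^2e\to0\text{ in }L^1,\qquad u\to|z|^{1/2}\text{ uniformly}. \tag{A.1}$$
With $\mathcal L$ computed before the zoom, define
$$\gamma=\inf_{\text{ramp-like}}\ \liminf_k\big(\mathcal L_{\delta_k}-4\ln\delta_k\big),\qquad\kappa=2e^{\gamma/2-1}.$$
Lemma 2 gives $\gamma>-\infty$.

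The two cells $\psi(\pm z)$, with any width $h>0$ in place of $\varepsilon$ and the first-spike rule, give a ramp-like sequence. On $(-h,h)$, the integrals of $F$, $T$ and $|z|e$ are $4$, $\pi$ and $(\pi-3)h^2/2$. Hence
$$\gamma\le4+\pi+(\pi-3)h^2/2-4\ln h.$$
Taking $h^2=4/(\pi-3)$ gives $\kappa\le\frac12(\pi-3)e^{2+\pi/2}<2.52$.

The next lemma joins an arbitrary nearly optimal core to plain ramp cells at almost no cost.

**Lemma 3.** *For every $\eta>0$ there are numbers $Z,b,t_0>0$, $e_0\ge0$, and a code and rule for the sign task on $\mathbb R$, of the following form.*

- *A population of core cells has constant rates on each of $z\ge Z$ and $z\le-Z$. Its own rule never answers before $t_0$, and answers wrongly with probability at most $e_0$ when $|z|\ge Z$.*
- *Two category cells have rates $a(\pm z)$, where $a(z)=0$ for $z\le0$ and $a(z)=z-b$ for $z\ge Z$.*
- *The answer is given by the core or by the first category spike, whichever comes first.*

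*Moreover,*
$$\mathcal L_Z\le4\ln Z+\gamma+\eta,\qquad b\le\eta Z,\qquad e_0\int_Z^\infty ze^{-t_0(z-b)}dz\le\eta. \tag{A.2}$$

*Proof.* It suffices to obtain (A.2) with $O(\eta)$ in place of $\eta$, for small $\eta$. Take a ramp-like sequence with $\mathcal L_{\delta_k}\le4\ln\delta_k+\gamma+\eta$. We work after zooming by $\delta_k$, so the error term of the cost becomes $\delta_k^2|z|e$. Along a subsequence, $T(z)\to1/|z|$ and $\delta_k^2e(z)\to0$ for almost every $z$. Call such $z$ typical.

By (13), $\limsup_k g(t)\le2\sqrt{ts}$ for every $s>0$, so $g(t)\to0$. By (11), $\liminf_kP_z(\tau>t)\ge e^{-t|z|}$. For typical $z$ the integrals over $t$ also converge, and Scheffé's argument gives
$$\int_0^\infty\big|P_z(\tau>t)-e^{-t|z|}\big|\,dt\to0. \tag{A.3}$$

We now transfer activity slowly from the given code to the category cells. Put $\phi=\eta\ln z$ and $\zeta(z)=z\cos^2\phi$ for $1\le z\le Z$. Choose $Z$ with
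$$\phi(Z)<\pi/2,\qquad\frac1{8\eta}\le\tan\phi(Z)\le\frac1{4\eta}.$$
Then $\zeta'=\cos^2\phi\,(1-2\eta\tan\phi)$ is bounded away from zero on $[1,Z]$. We can therefore also arrange that $b=\zeta(Z)$ and $-b$ are typical. Note that $b/Z\le64\eta^2$.

Extend $\zeta$ by $\zeta=z$ on $[0,1]$, by $\zeta=b$ beyond $Z$, and as an odd function. The core is the given code evaluated at $\zeta(z)$, with its given rule, the answer being withheld until $t_0=\eta/Z$. Set $a(z)=z-\zeta(z)$ for $z>0$.

On $|z|<1$, the only change is a delay of at most $t_0$. On $1<z<Z$ we have $a=z\sin^2\phi$, and the new Fisher rate converges in $L^1$:
$$\zeta'^2F(\zeta)+4\big((\sqrt a)'\big)^2\ \longrightarrow\ 4\big((\sqrt z\cos\phi)'\big)^2+4\big((\sqrt z\sin\phi)'\big)^2=\frac{1+4\eta^2}z.$$
The new mean time is at most
$$t_0+\int_0^\infty P_\zeta(\tau>t)\,e^{-at}dt.$$
By (A.3), this integral tends to $1/(\zeta+a)=1/z$ almost everywhere. It is bounded by $T(\zeta)$, which converges in $L^1$, so it also converges in $L^1$. The new probability of a wrong answer is at most $e(\zeta)$, whose contribution tends to zero. The negative side is treated in the same way.

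The new cost on $(-Z,Z)$ is thus at most
$$\mathcal L_{\delta_k}+4\ln Z+8\eta^2\ln Z+2\eta+o(1),$$
and $\eta\ln Z<\pi/2$. With $e_0=\max e(\pm b)$, we also have $\delta_k^2e_0\to0$. Fixing $k$ large and undoing the zoom gives (A.2). ∎

### A.2 Upper bound on the cost

Fix $V\in\mathcal V$ with $J(V)<\infty$, and a small $\eta$. Choose $r$ so that the intervals $|x-x_j|\le3r$ are disjoint, lie in $X$, and have $V=\sqrt\rho$. Let $\chi_j$ be a Lipschitz function with values in $[0,1]$, equal to $1$ for $|x-x_j|\le r$ and to $0$ for $|x-x_j|\ge2r$. For small $\varepsilon$, use the following cells.

- For each $j$, a copy of the core of Lemma 3, with rates $\varepsilon_jf_i((x-x_j)/\varepsilon_j)$ and its rule rescaled accordingly. It chooses between the two categories adjacent to $x_j$.
- For each $j$, a gate cell with rate $\sqrt\varepsilon\,\chi_j^2$.
- For each component of $X\setminus\Gamma$, a category cell that is silent outside it. Its rate is $\varepsilon_ja(\rho/\varepsilon_j)$ within distance $r$ of $x_j$, and $V^2-b\sum_j\varepsilon_j\chi_j$ in the rest of the component.

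The answer of core $j$ becomes available only once gate $j$ has fired. The observer follows the first available core answer or the first category spike. Category spikes are never wrong.

The gates add $O(\sqrt\varepsilon)$ to $\bar F$. On $|x-x_j|<Z\varepsilon_j$, the gate adds at most $\varepsilon^{-1/2}$ to $T$ and does not increase the error. A wrong answer there has $\Delta=m_j\rho(1+o(1))$. This interval therefore contributes at most $p_j(4\ln Z+\gamma+\eta)+o(1)$ to $\mathcal C_\varepsilon$.

Outside these intervals the core rates are constant, and $T$ is at most the inverse rate of the category cell. For $Z\varepsilon_j<|x-x_j|<r$, both $F$ and $T$ are at most $1/(\rho-b\varepsilon_j)$. The integral of the excess over $1/\rho$ is $O(b/Z)=O(\eta)$. For $\rho>r$, the contribution of $F+T$ is at most that of $4V'^2+V^{-2}$, plus $o(1)$.

Wrong answers outside the inner intervals occur only for $|x-x_j|<2r$. They have $\Delta\le C\rho$ and probability at most $e_0\exp[-t_0(\rho/\varepsilon_j-b)]$. By (A.2), they contribute $O(\eta)$.

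Summing these terms,
$$\mathcal C_\varepsilon\le\sum_jp_j(4\ln Z+\gamma)+J(V)-4\sum_jp_j\ln(Z\varepsilon_j)+O(\eta)+o(1).$$
Letting $\eta\to0$ and comparing with (16) shows that $W>-\infty$. The choice $V=\min(\rho,1)^{1/2}$ shows that $W<\infty$. Hence
$$\mathcal C^*_\varepsilon\le4\mathcal P\ln\frac1\varepsilon+Q+o(1),\qquad Q=W+\sum_jp_j(\gamma+2\ln m_j). \tag{A.4}$$

### A.3 The outer problem

Let $V_1,V_2\in\mathcal V$ have finite $J$. Their average belongs to $\mathcal V$, and $8/(V_1+V_2)^2\le2/(V_1V_2)$. It follows that
$$J(V_1)+J(V_2)-2W\ge2\|V_1'-V_2'\|^2+\|V_1^{-1}-V_2^{-1}\|^2.$$
All these functions vanish on $\Gamma$. So all minimizing sequences $V_k$ converge locally uniformly to one continuous function $U$, zero on $\Gamma$, and
$$\|V_k'-U'\|+\|V_k^{-1}-U^{-1}\|\to0. \tag{A.5}$$
If $U(x_0)=0$ with $x_0\notin\Gamma$, Cauchy–Schwarz gives $U^2\le C|x-x_0|$ near $x_0$. This contradicts the local integrability of $U^{-2}$. Thus $U>0$ off $\Gamma$.

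Let $\varphi$ be Lipschitz with compact support in $X\setminus\Gamma$. For small $|t|$, pass to the limit in $J(V_k+t\varphi)-J(V_k)\ge W-J(V_k)$, and differentiate at $t=0$. We obtain
$$\int p\,(4U'\varphi'-U^{-3}\varphi)=0.$$
This is the differential equation in (19), and it shows that $U$ is $C^2$ off $\Gamma$.

On each of the two end components, replacing $V_k$ by its running maximum from the boundary point does not increase $J$. We may therefore assume that the $V_k$ are uniformly bounded away from zero near the ends of $X$. Then $\varphi$ may also be a nonzero constant near an end, which gives $pU'\to0$ there.

For uniqueness, suppose that two solutions satisfy $U_1>U_2$ on a maximal open interval. On it, $p(U_1-U_2)'$ is strictly increasing. At each endpoint, either $U_1-U_2$ vanishes or $p(U_1-U_2)'$ tends to zero. The limit of $p(U_1-U_2)'$ is therefore nonnegative at the left endpoint and nonpositive at the right, a contradiction. This proves part (ii).

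### A.4 Lower bound on the cost

Take any sequence $\varepsilon\to0$ and observers with $\mathcal C_\varepsilon\le4\mathcal P\ln(1/\varepsilon)+O(1)$. By (16),
$$\|\sqrt F-\omega_\varepsilon\|^2+\|\sqrt T-\omega_\varepsilon\|^2+\varepsilon^{-2}\mathcal E=O(1). \tag{A.6}$$

*Choice of a scale.* For some integer $k=k(\varepsilon)\to\infty$, the range $\varepsilon^{1/5}<\rho<\varepsilon^{1/10}$ contains $k$ disjoint sets of the form $\{\delta/k<\rho<k\delta\}$. One of them contributes $O(1/k)$ to (A.6). Fix its $\delta$, and zoom by $\delta$ at any $x_j$.

On compact sets away from $0$, we then have $\sqrt F,\sqrt T\to|z|^{-1/2}$ in $L^2$ and $(\delta/\varepsilon)^2e\to0$ in $L^1$. For fixed $z>0$,
$$2u(z)=2\sqrt z-2\sqrt{\varepsilon/\delta}+\int_0^z\big(\sqrt F-\omega_{\varepsilon/\delta}\big).$$
Cauchy–Schwarz on $(0,1/k)$ and $(1/k,z)$ bounds the integral by $O((1+\sqrt z)/\sqrt k)$. The same holds for $z<0$. So the observers zoomed by $\varepsilon_j$, with scales $\delta/\varepsilon_j$, form a ramp-like sequence.

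*Inner part.* On $|x-x_j|<\delta$, we have $p=p_j(1+O(\delta))$, and wrong answers have $\Delta\ge m_j\rho(1-o(1))$. Also $\delta\ln(1/\varepsilon)\to0$ and $\varepsilon^{-2}\mathcal E=O(1)$. By the definition of $\gamma$, this interval contributes at least
$$p_j\big(4\ln(\delta/\varepsilon_j)+\gamma\big)-o(1). \tag{A.7}$$

*Outer part.* In the original coordinates, let $u_j(x)=\frac12|\int_{x_j}^x\sqrt F|$. Since $\bar F=O(\ln(1/\varepsilon))$, we have $u_j(x_j\pm s)^2=O(s\ln(1/\varepsilon))$ for small $s$. Apply (13) at $x_j$ with $s=\varepsilon^{2/3}$ and $t=H=\varepsilon^{-1/5}$. It gives
$$Hg(H)=O\big(\varepsilon^{1/30}\sqrt{\ln(1/\varepsilon)}\big)=o(1).$$
Set $\tilde V=(\min_ju_j^2+\varepsilon^{1/5})^{1/2}$. By (12) and the definition of $u_j$,
$$T\ge\tilde V^{-2}-o(1)\ \text{ uniformly on }X,\qquad F\ge4\tilde V'^2\ \text{ almost everywhere}. \tag{A.8}$$

On $|x-x_j|\le2\delta$, the minimum is eventually attained by $u_j$. Indeed $u_j\le(1+o(1))\sqrt{2\delta}$ there, while every other $u_i$ has already reached $(1-o(1))\sqrt{3\delta}$ at distance $3\delta$ from $x_i$. Since $\varepsilon^{1/5}=o(\delta)$, the function $\delta^{-1/2}\tilde V(x_j+\delta z)$ tends to $|z|^{1/2}$ on $1\le|z|\le2$, uniformly and with derivatives converging in $L^2$.

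Define $V\in\mathcal V$ to be $\sqrt\rho$ for $\rho\le\delta$, $\tilde V$ for $\rho\ge2\delta$, and
$$(2-\rho/\delta)\sqrt\rho+(\rho/\delta-1)\tilde V$$
in between. Over $\delta<\rho<2\delta$, the integrals of $p(F+T)$ and of $p(4V'^2+V^{-2})$ both tend to $4\mathcal P\ln2$. Moreover, the bracket in (17), evaluated at this $\delta$, equals $J(V)+O(\delta)$. Combining these facts with (A.7) and (A.8),
$$\mathcal C_\varepsilon\ge4\mathcal P\ln\frac1\varepsilon+Q+\big[J(V)-W\big]+\int_{\rho>2\delta}p\,\Big(|F-4V'^2|+|T-V^{-2}|\Big)-o(1). \tag{A.9}$$
Together with (A.4), this proves
$$\mathcal C^*_\varepsilon=4\mathcal P\ln\frac1\varepsilon+Q+o(1). \tag{A.10}$$

### A.5 Return to the constrained problem

Define $\varepsilon_S$ by $2\sqrt S=4\mathcal P\ln(1/\varepsilon_S)+Q-2\mathcal P$. After optimizing the unit of time, any observer with $\bar F\bar T\le S$ satisfies $2\sqrt S+\varepsilon_S^{-2}\mathcal E\ge\mathcal C^*_{\varepsilon_S}$. Hence $\mathcal E^*(S)\ge(2\mathcal P-o(1))\varepsilon_S^2$.

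Conversely, take observers with $\mathcal C_\varepsilon=\mathcal C^*_\varepsilon+o(1)$. For fixed $\lambda>0$, apply (A.10) with $\varepsilon/\sqrt\lambda$ in place of $\varepsilon$. This gives
$$(\lambda-1)\,\varepsilon^{-2}\mathcal E\ge2\mathcal P\ln\lambda-o(1).$$
Letting $\lambda\to1$ from both sides shows that $\varepsilon^{-2}\mathcal E\to2\mathcal P$. With $\varepsilon=(1+\eta)\varepsilon_S$ and $\eta>0$, these observers have
$$2\sqrt{\bar F\bar T}\le\bar F+\bar T=2\sqrt S-4\mathcal P\ln(1+\eta)+o(1).$$
They therefore meet the constraint for large $S$. Letting $\eta\to0$ gives
$$\mathcal E^*(S)\sim2\mathcal P\varepsilon_S^2=2\mathcal P\exp\Big(\frac Q{2\mathcal P}-1-\frac{\sqrt S}{\mathcal P}\Big),$$
which is (18).

Finally, the observers in part (iii) satisfy $\mathcal C_{\varepsilon_S}=\mathcal C^*_{\varepsilon_S}+o(1)$. Both nonnegative remainders in (A.9) then tend to zero. The functions $V$ form a minimizing sequence, and (A.5) gives (20). ∎

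## Appendix B. Gaussian codes: proof of Theorem 3

### B.1 Lower bound

Take balanced observers with $\mathcal E=\varepsilon^2=e^{-2L}$ and $L\to\infty$. We may assume $\bar F=\bar T\le L^2$, since otherwise the required bound on $\bar F\bar T$ already holds. Work on one side of a boundary point, with $0<z<1/L$.

Integrate (15) from $0$, where $v$ vanishes, and complete the square in $\sqrt T$. This gives
$$\begin{aligned}\int_0^{1/L}(F+T)&\ge\int_0^{1/L}\Big[\Big(\sqrt F-\frac uz\Big)^2+\Big(\frac uz-\sqrt T\Big)^2+\frac{2u\sqrt T}z\Big]\\&\ge\frac12\int_0^{1/L}(\sqrt F-\sqrt T)^2+2\int_0^{1/L}\frac{u\sqrt T}z.\end{aligned} \tag{B.1}$$

We bound the last term by the change-of-measure argument of Wald (1947). For $y>0$, the relative entropy between the observations stopped at $\tau\wedge t$, under $z$ and under $-y$, equals $\frac12|\theta(z)-\theta(-y)|^2E_z(\tau\wedge t)$. It is at least the relative entropy of the indicator of $\{\tau\le t,\hat\mu=+\}$. Letting $t\to\infty$, whenever $T(z)<\infty$,
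$$2T(z)\big(u(z)+u(-y)\big)^2\ge(1-e(z))\ln\frac1{e(-y)}-\ln2.$$

Near the boundary, $\int|y|e(y)\,dy\le C\varepsilon^2$. So there is $y\in(zL^{-6}/2,\,zL^{-6})$ with $e(-y)\le CL^{12}\varepsilon^2/z^2$. For this $y$, Cauchy–Schwarz gives $u(-y)\le CL^{-2}\sqrt z$. For $z>\varepsilon$ we deduce
$$u(z)\sqrt{T(z)}\ge(1-e(z))\sqrt{\ln(z/\varepsilon)}-C\sqrt{\ln L}-CL^{-2}\sqrt{zT(z)}.$$
Integrate against $dz/z$ over $(\varepsilon,1/L)$. On this interval, $\int e\,dz/z\le C$ and $\int\sqrt{T/z}\,dz\le CL^{3/2}$. Hence
$$\int_0^{1/L}\frac{u\sqrt T}z\,dz\ge\Big(\frac23-o(1)\Big)L^{3/2}.$$

Now sum (B.1) over both sides of all boundary points, where $p=p_j(1+o(1))$. Elsewhere use $F+T\ge(\sqrt F-\sqrt T)^2$. We obtain
$$2\sqrt{\bar F\bar T}\ge\Big(\frac83-o(1)\Big)\mathcal PL^{3/2}+\frac13\|\sqrt F-\sqrt T\|^2. \tag{B.2}$$
Since $\ln(1/\mathcal E)=2L$, no observer exceeds the exponent in (22). For observers that attain it, the last term is $o(\bar F)$, which gives (8).

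### B.2 An observer attaining the bound

Fix a small $\eta>0$. Let $L=\eta k_*$ for a large integer $k_*$, and let $\varepsilon=e^{-L}$. For $\varepsilon\le s\le1$, define
$$\Lambda(s)=\ln(s/\varepsilon)+\eta L,\qquad\vartheta(s)=2s^{1/2}\Lambda(s)^{1/4},\qquad t(s)=\frac{\sqrt{\Lambda(s)}}s.$$
Then $\vartheta\sqrt t=2\sqrt\Lambda$, and $t$ is decreasing for large $L$. Extend $\vartheta$ linearly to $[0,\varepsilon]$ with $\vartheta(0)=0$.

In this subsection, write $\rho$ for $\min(\rho,1)$. Use one variable $Y$ with drift $\pm\vartheta(\rho)$, the sign indicating the most probable category. Inspect it at the times $t(s_k)$, where $s_k=e^{-\eta k}$ and $0\le k\le k_*$. Stop when
$$|Y|/\sqrt{t(s_k)}\ge2\sqrt{\Lambda(s_k)},$$
or when $k=k_*$, and answer according to the sign of $Y$. At each inspection time, $Y/\sqrt t$ is Gaussian with unit variance.

*Error.* Let $\rho\ge\varepsilon$. If $s_k>\rho$, the threshold is at least $2\sqrt{\Lambda(\rho)}$. If $s_k\le\rho$, the mean of $Y/\sqrt t$ is at least $2\sqrt{\Lambda(\rho)}$ in the correct direction. In either case, a wrong answer at step $k$ has probability at most $e^{-2\Lambda(\rho)}\le(\varepsilon/\rho)^2$. Since $\Delta\le C\rho$, summing over $k$ and adding the region $\rho<\varepsilon$ gives
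$$\mathcal E\le C\eta^{-1}L^2e^{-2L}.$$

*Resources.* For $\rho\ge\varepsilon$, let $k$ be the first index with $s_k\le\rho$. At step $k+i$, the mean is at least $e^{\eta i/2}$ times the threshold. The probability of continuing past that step is therefore at most $\exp(-\eta^3Li^2/2)$. Successive inspection times have ratio at most $e^\eta$, and $t(s_k)\le e^\eta t(\rho)$. Together with the formula for $\vartheta'$, this gives, uniformly for $\rho\ge\varepsilon$,
$$T\le\big(e^{2\eta}+o(1)\big)\frac{\sqrt{\Lambda(\rho)}}\rho,\qquad F\le\big(1+o(1)\big)\frac{\sqrt{\Lambda(\rho)}}\rho.$$
The region $\rho<\varepsilon$ contributes $O(\sqrt L)$ to $\bar F$ and to $\bar T$. Integrating,
$$\sqrt{\bar F\bar T}\le\Big(\frac43+O(\eta)+o(1)\Big)\mathcal PL^{3/2}.$$
Letting $L\to\infty$ and then $\eta\to0$ matches (B.2), and proves (22). ∎
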